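# On the multiply robust estimation of many g-functionals from a single fitted law

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotnitzky, Robins and Babino (2017) constructed multiply robust (MR) plug-in estimators of the g-formula that respect the bounds of the outcome. Their estimators are refitted for each outcome. We ask whether one fitted probability law can be MR for many outcomes, in a study with $K$ occasions of ignorable drop-out, bounded outcomes and strict positivity. The criterion is the worst-case root mean squared error of each outcome taken separately.

In the first part there are $J$ outcomes. Each has its own bounded generalized linear working models of fixed dimension, and the drop-out models are logistic. For the hardest list of outcomes, the minimax error of a single law has order $\min\{1,\sqrt{\log(e+J/n)/n}\}$. Thus the rate $n^{-1/2}$ can be guaranteed if and only if $J=O(n)$.

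In the second part the nuisance estimates are given. Over all bounded outcomes, the product of nuisance errors in the MR bias must, in the worst case, be replaced by their minimum. In a simple example, no estimator that is monotone in the outcome is uniformly doubly robust. For outcomes of Sobolev smoothness $\nu\ne d/4$, with $d$ continuous covariates of bounded density and a binary final response, the best guaranteed $(K+1)$-robust rate is $n^{-1/2}+n^{-2\nu/d}$.

## 1 Introduction

This paper determines how many g-functionals a single fitted probability law can estimate in a multiply robust way. An estimator is MR if it is consistent whenever, at each of $K$ occasions, either the treatment model or the outcome regression model is correct. Such estimators were studied by Molina et al. (2017), Luedtke et al. (2017), and Rotnitzky, Robins and Babino (2017), throughout RRB.

The augmented inverse probability weighted MR estimator can leave the range of the outcome. RRB removed this defect with plug-in estimators in the style of Bang and Robins (2005). Their regressions must be run again for every outcome, and the resulting estimates need not come from a common distribution. An event may, for instance, receive a larger estimated probability than an event that contains it. The natural improvement is to fit one law for the complete trajectory and read every estimate from it. We show how far this can be carried.

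Consider first parametric working models. Theorem 1 gives non-negative weights on the completers that are MR for $O(n)$ outcomes at once, at the rate $n^{-1/2}$. Each outcome may rely on a different one of the $2^K$ patterns of correct models. The theorem also gives the exact loss for longer lists, and no fitted law can avoid it.

Consider next nuisance estimates supplied by machine learning, with errors $\delta_k$ for drop-out and $\epsilon_k$ for the regressions. RRB's drift has order $\sum_k\delta_k\epsilon_k$. Theorem 2 shows that a law serving all bounded outcomes can guarantee only $\sum_k\min(\delta_k,\epsilon_k)$. Its lower bound uses nothing but monotonicity in the outcome. Theorem 3 treats smooth outcomes, where a single law retains the rate $n^{-1/2}$ above half the smoothness that a Donsker condition requires.

The closest positive results concern few targets, or targets of limited complexity. Tan (2010) and Han and Wang (2013) obtained robust estimators with non-negative weights, and Chan and Yam (2014) used common calibration weights for a fixed number of targets. Van der Laan and Gruber (2016) and Cho et al. (2024) built simultaneous plug-in estimators under empirical process and remainder conditions. Westling, van der Laan and Carone (2020) restored monotonicity of an estimated function by projection. Projecting $J$ MR estimates in the maximum norm gives the guarantee $\sqrt{\log(eJ)/n}$, and requires all $J$ estimates to be valid. Theorem 1 removes that requirement, and removes the logarithm when $J=O(n)$.

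On the negative side, Bickel and Ritov (2003) found a conflict between plugging in for all functionals and estimating optimally in a strong norm; see also Ritov et al. (2014). We impose no strong norm. In our examples the conflict comes from robustness, since each submodel alone admits a satisfactory law. Abowd et al. (2021) found a related cost of non-negativity for individual queries under differential privacy. Our use of random signs follows Robins and Ritov (1997), and our treatment of given nuisance estimates follows Balakrishnan, Kennedy and Wasserman (2023).

All our statements concern finite-sample risk, uniformly over laws. The lower bounds do not exclude consistency at each fixed law. The upper bounds make no claim about limit distributions or computing time.

Section 2 fixes notation. Section 3 treats parametric working models. Section 4 treats given nuisance estimates and ends with an example on treatment regimes. Proofs are in the Appendix.

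## 2 Assumptions and the targets of inference

We observe $n$ i.i.d. copies of $Z=(L_1,A_1,\dots,L_K,A_K,L_{K+1})$ with law $P$. The covariates take values in standard Borel spaces. The binary indicators satisfy $1=A_0\ge A_1\ge\dots\ge A_K$, and $L_{k+1}$ is recorded only if $A_k=1$. This is Example 1 of RRB. It also covers a fixed non-random treatment regime, with $A_k$ indicating adherence through occasion $k$.

Write $X_k=(L_1,\dots,L_k)$. We always assume that
$$h_k(x)\equiv P(A_k=1\mid X_k=x,A_{k-1}=1)\ge 1/B .$$
Let $g_0$ be the law of $L_1$, and let $g_k$ be the conditional law of $L_{k+1}$ given $X_k$ and $A_k=1$. The g-formula law of $X_{K+1}$ is $G=g_0\otimes\dots\otimes g_K$. An *outcome* is a measurable function $\psi(X_{K+1})$ with $|\psi|\le1$. Its g-functional and regressions are
$$\theta_P(\psi)=\int\psi\,dG,\qquad \eta_k^\psi(x)=E_G(\psi\mid X_k=x),\qquad \eta^\psi_{K+1}=\psi .$$

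For fixed functions $h_k^\dagger,\eta_k^\dagger$, put $w_k^\dagger=A_k/\prod_{j\le k}h_j^\dagger(X_j)$ and
$$Q(h^\dagger,\eta^\dagger)=w_K^\dagger\psi+\sum_{k=1}^K(w_{k-1}^\dagger-w_k^\dagger)\,\eta_k^\dagger .$$
Lemma 2 of RRB states, in this setting, that
$$E_PQ(h^\dagger,\eta^\dagger)-\theta_P(\psi)=\sum_{k=1}^KE_P\Big[w^\dagger_{k-1}\Big(1-\frac{h_k}{h_k^\dagger}\Big)(\eta_k^\dagger-\eta_k^\psi)\Big].\tag{1}$$

An estimator $T$ assigns a statistic $T(\psi)$ to each outcome. Its risk is
$$R(T;P,\psi)=\big[E_P\{T(\psi)-\theta_P(\psi)\}^2\big]^{1/2}.$$
We call $T$ *monotone* if $\psi\le\psi'$ implies $T(\psi)\le T(\psi')$. A *fitted law* is a data-dependent probability measure $\widehat G$. It defines the monotone estimator $\widehat G\psi=\int\psi\,d\widehat G$.

If $\widetilde G$ is a finite non-negative measure, its normalization $\widehat G$ satisfies
$$|\widehat G\psi-\theta_P(\psi)|\le|\widetilde G\psi-\theta_P(\psi)|+|\widetilde G1-1|.\tag{2}$$
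When $\widetilde G=0$, any $\widehat G$ satisfies (2). We write $\mathbb P_n$ for the sample average. Constants $c,C>0$ never depend on $n$, $J$, $P$ or $\psi$.

## 3 A single law based on parametric working models

### 3.1 The minimax rate for $J$ outcomes

A *list* consists of a sample space, outcomes $\psi_1,\dots,\psi_J$, and working models
$$\mathcal C_k=\{\operatorname{expit}(\alpha^Tr_k(x)):\alpha\in[-M,M]^p\},\qquad
\mathcal R_{k,j}=\{\Psi(\tau^Ts_{k,j}(x)):\tau\in[-M,M]^p\}.$$
The known maps $r_k$ and $s_{k,j}$ take values in $[-1,1]^p$, and $\Psi$ is a fixed infinitely differentiable function. The MR model for the $j$th outcome is
$$\mathcal M_j=\{P:\text{ for each }k,\ h_k\in\mathcal C_k\text{ or }\eta_k^{\psi_j}\in\mathcal R_{k,j}\}.$$
Put
$$\Lambda=\log(e+J/n),\qquad \varrho_{n,J}=\min\{1,\sqrt{\Lambda/n}\}.$$

**Theorem 1.**

(a) For every list there is a fitted law such that
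$$\max_{j\le J}\ \sup_{P\in\mathcal M_j}R(\widehat G;P,\psi_j)\le C\varrho_{n,J},$$
where $C$ depends only on $K,B,M,p$ and $\Psi$.

(b) Suppose that $B\ge4$, $M\ge1$, and $\Psi$ is the identity or expit. For all $n$ and $J$ there is a list for which every fitted law satisfies
$$\max_{j\le J}\ \sup_{P\in\mathcal M_j}R(\widehat G;P,\psi_j)\ge c\varrho_{n,J},$$
where $c$ is absolute. This holds even if the supremum is restricted to laws under which all drop-out models are correct or all outcome models are correct.

Part (a) with $J=1$ shows that separate fits always have risk $O(n^{-1/2})$. The loss in (b) is therefore due to using a common law.

### 3.2 Balancing with non-negative weights

Consider one occasion with $m\le n$ subjects at risk, and suppose that $\Lambda\le n$. Given vectors $\phi_{j,q}\in[-1,1]^m$, for $j\le J$ and $q\ge1$, define the compact, convex, symmetric set
$$\mathcal K=\Big\{\sum_{j,q}c_{j,q}\phi_{j,q}:\ \sum_{j,q}q|c_{j,q}|\le1\Big\},$$
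and let $\|z\|_{\mathcal K}=\max_{f\in\mathcal K}f^Tz$. Let $\mathbb G$ be the set of positive semidefinite $m\times m$ matrices with diagonal entries at most one, and write $\|z\|_\Gamma=(z^T\Gamma z)^{1/2}$. For $a\in\{0,1\}^m$, the allowed weights are
$$\mathcal W(a)=\{\rho:\ 0\le\rho_i\le8Ba_i\text{ for all }i\}.$$

**Lemma 1.** Fix $\Gamma\in\mathbb G$. Let $\mathbf A$ have independent Bernoulli coordinates with means at least $1/B$. For every $t\ge0$, with probability at least $1-e^{-t}$,
$$V_\Gamma(\mathbf A)\equiv\min_{\rho\in\mathcal W(\mathbf A)}\big\{\|\rho-\mathbf 1\|_{\mathcal K}+\|\rho-\mathbf 1\|_\Gamma\big\}\le CB(\sqrt{n\Lambda}+t),$$
where $C$ is absolute.

The order $\sqrt{n\Lambda}$ is that of Spencer's (1985) discrepancy bound. It can be smaller than the largest imbalance left by the true inverse probability weights.

Balancing protects against a wrong drop-out model. When that model is right, the weights must also nearly balance an arbitrary unknown regression. The next lemma achieves both. For the upper bound we may enlarge $B$, so assume $B\ge1+e^{pM}$.

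**Lemma 2.** Given $r_1,\dots,r_m\in[-1,1]^p$, there is a rule $a\mapsto\rho(a)\in\mathcal W(a)$ with the following properties, where $C=C(B,M,p)$ and the coordinates of $\mathbf A$ are independent.

(i) If their means are at least $1/B$, then $E\|\rho(\mathbf A)-\mathbf 1\|_{\mathcal K}^2\le Cn\Lambda$.

(ii) If their means are $\operatorname{expit}(\alpha^Tr_i)$ for some $\alpha\in[-M,M]^p$, then $E[f^T\{\rho(\mathbf A)-\mathbf 1\}]^2\le Cn\Lambda$ for every $f\in[-1,1]^m$.

The proof chooses a least favorable $\Gamma$, as Chen, Valiant and Valiant (2020) did for a known sampling design. To deal with the unknown $\alpha$ it conditions on a rounded sufficient statistic, an idea related to Rosenbaum (1987).

### 3.3 The estimator

Multiply $s\mapsto\Psi(\tau^Ts)$ by a smooth cutoff that equals one on $[-1,1]^p$ and has support in $(-\pi,\pi)^p$. The Fourier coefficients of the product decay faster than any power, uniformly in $\tau\in[-M,M]^p$. Ordering the sines and cosines by frequency gives, on $[-1,1]^p$,
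$$\Psi(\tau^Ts)=\sum_{q\ge1}c_q(\tau)e_q(s),\qquad e_1=1,\quad|e_q|\le1,\quad\sum_qq|c_q(\tau)|\le C_0.\tag{3}$$

**Algorithm 1.** Set $w_{0,i}=1$. For $k=1,\dots,K$:

a) Among subjects with $A_{k-1,i}=1$, put $v_i=w_{k-1,i}/(8B)^{k-1}$. Form $\mathcal K$ from the vectors $\phi_{j,q}=\big(v_i\,e_q\{s_{k,j}(X_{k,i})\}\big)_i$.

b) Apply the rule of Lemma 2, with covariates $r_k(X_{k,i})$, to their indicators $A_{k,i}$. Set $w_{k,i}=w_{k-1,i}\rho_i$ for these subjects and $w_{k,i}=0$ for the others.

Return the normalization of $\widetilde G=n^{-1}\sum_iw_{K,i}\delta_{X_{K+1,i}}$.

This fitted law attains the bound in Theorem 1(a).

## 4 A single law based on machine learning estimates

Let $\widehat h_k\in[1/B,1]$ and transition kernels $\widehat g_k$, for $k=1,\dots,K$, be given and non-random. This is the situation after conditioning on a training sample. Let $\widehat\eta_k^\psi$ be the regressions computed from $\widehat g$.

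If $\widehat\eta_k^\psi$ is correct for every $\psi$, then so are all later regressions. The $2^K$ patterns, required for all outcomes at once, therefore reduce to the $K+1$ models
$$\mathcal B_k=\{P:\ h_j=\widehat h_j\text{ for }j<k,\ \ g_j=\widehat g_j\text{ for }j\ge k\},\qquad k=1,\dots,K+1 .$$

### 4.1 All bounded outcomes

Let $\delta_k\in[0,1]$ and $2\ge\epsilon_1\ge\dots\ge\epsilon_K\ge0$. Let $\mathcal N$ consist of the laws such that, for all $k$ and all outcomes $\psi$,
$$\|h_k-\widehat h_k\|_\infty\le\delta_k,\qquad\|\eta_k^\psi-\widehat\eta_k^\psi\|_\infty\le\epsilon_k .$$
By (1), the estimator $\mathbb P_nQ(\widehat h,\widehat\eta^\psi)$ has risk at most $C(n^{-1/2}+\sum_k\delta_k\epsilon_k)$ on $\mathcal N$, and at most $Cn^{-1/2}$ on $\bigcup_k\mathcal B_k$. Truncating it to the range of $\psi$ preserves both bounds. Boundedness thus costs nothing. The next theorem gives the cost of monotonicity.

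**Theorem 2.**

(a) There is a fitted law, depending on the radii, such that
$$\sup_{P\in\mathcal N}\sup_\psi R(\widehat G;P,\psi)\le C\Big\{n^{-1/2}+\sum_k\min(\delta_k,\epsilon_k)\Big\},\qquad C=C(K,B).$$

(b) Suppose that $B\ge4$, $L_1\in[0,1]$, the later covariates lie in $\{-1,1\}$, $\widehat h_k=1/2$, and each $\widehat g_k$ is uniform. Every monotone estimator satisfies
$$\sup_{P\in\mathcal N}\sup_\psi R(T;P,\psi)\ge c\Big\{n^{-1/2}+\sum_k\min(\delta_k,\epsilon_k)\Big\},\qquad c=c(K).$$

(c) In the setting of (b), for every $n$, all $k\ne k'$ and every monotone estimator,
$$\sup_{P\in\mathcal B_k\cup\mathcal B_{k'}}\sup_\psi R(T;P,\psi)\ge1/8 .$$

By (a), each $\mathcal B_k$ alone admits a fitted law with risk $O(n^{-1/2})$. By (c), no two of them admit a uniformly consistent one. Also, nuisance errors of order $n^{-1/4}$ give RRB's estimator the rate $n^{-1/2}$, but give the best monotone estimator the rate $n^{-1/4}$.

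The lower bounds rest on the following one-occasion result.

**Lemma 3.** Suppose that $n$ copies of $(X,A,AY)$ are observed, with $X$ uniform on $\{1,\dots,m\}$ and $Y\in\{-1,1\}$. Let $0\le t\le1/4$, and let $T$ be a possibly randomized estimator that is monotone on $\{-1,1\}$-valued outcomes $\psi(x,y)$. There are such an outcome and a law $P$ with
$$R(T;P,\psi)\ge(t-n^2/m)/2,$$
where $P$ has one of two forms:

- (H) $E(Y\mid X,A=1)=0$ and $|P(A=1\mid X)-1/2|\le t$;
- (G) $P(A=1\mid X)=1/2$ and $|E(Y\mid X,A=1)|\le4t$.

### 4.2 Smooth outcomes

Let $X_K\in[0,1]^d$ and $Y=L_{K+1}\in\{-1,1\}$. Suppose that each $\widehat g_k$ has density at most $B$ with respect to the uniform law. Let $\mathcal B$ consist of the laws in $\bigcup_k\mathcal B_k$ for which $g_0,\dots,g_K$ obey the same bound.

Let $\varphi_1=1,\varphi_2=y,\varphi_3,\dots$ be the orthonormal trigonometric basis on $[0,1]^d$ multiplied by $1$ and $y$, ordered by frequency. Let $\mathcal S_\nu$ be the Sobolev ball of outcomes $\psi=\sum_lc_l\varphi_l$ with $\sum_ll^{2\nu/d}c_l^2\le1$.

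**Theorem 3.** Let $\nu>0$, $\nu\ne d/4$ and $n\ge2$. There is a fitted law such that
$$\sup_{P\in\mathcal B}\sup_{\psi\in\mathcal S_\nu}R(\widehat G;P,\psi)\le C\,(n^{-1/2}+n^{-2\nu/d}).$$
If $\widehat h_k=1/2$, each $\widehat g_k$ is uniform and $B\ge\max(4,2^d)$, then every monotone estimator has worst-case risk at least $c\,(n^{-1/2}+n^{-2\nu/d})$. The constants depend only on $K,B,d$ and $\nu$.

The fitted law uses RRB's signed estimator to choose among $K+1$ non-negative ones. The choice is made with quadratic statistics of the kind used in goodness-of-fit testing (Ingster, 1987), which is the source of the threshold $d/4$.

### 4.3 All treatment regimes

If the regime varies instead of the outcome, a single fit can fail even when the treatment probabilities are known.

Consider a trial with one covariate $L_1\in[0,1]$, then $K\ge2$ binary treatments assigned by independent fair coins, and then a response $Y\in[-1,1]$ that is always observed. A regime is a measurable map $\pi:[0,1]\to\{0,1\}^K$. A fitted g-formula consists of a probability law $\widehat g_0$ and a regression $\widehat\eta$ with values in $[-1,1]$. It estimates the mean response $\theta(\pi)$ by
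$$\widehat\theta(\pi)=\int\widehat\eta\{x,\pi(x)\}\,\widehat g_0(dx).$$

**Proposition 1.** For every $n$ and every fitted g-formula,
$$\sup_{P,\pi}E_P|\widehat\theta(\pi)-\theta(\pi)|\ge1-2^{1-K}.$$

For comparison, inverse probability weighting has risk at most $(2^K/n)^{1/2}$ for each regime, and the constant estimate zero has risk at most one. We do not determine the sharp rate for finite lists of regimes.

## 6 Appendix

### 6.1 Proof of Lemma 1

Let $\mathcal E=\{\Gamma^{1/2}y:\|y\|_2\le1\}$ and $\mathcal F=\mathcal K+\mathcal E\subset[-2,2]^m$. We first approximate $\mathcal F$ outside a few coordinates. The argument adapts Maurey's sampling method (Pisier, 1981) and the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).

**Lemma A.1.** Let $\gamma>0$, let $N\ge1$ be an integer, and put
$$H=C\{N\log(e+J/N)+ne^{-N\gamma^2/32}\}$$
for a suitable absolute $C$. There is a set of at most $e^H$ vectors such that each $f\in\mathcal F$ differs from one of them by more than $\gamma$ in at most $H$ coordinates.

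*Proof.* Let $f=\sum c_{j,q}\phi_{j,q}\in\mathcal K$. Draw $N$ independent vectors, each equal to $\operatorname{sign}(c_{j,q})\phi_{j,q}$ with probability $|c_{j,q}|$, and equal to zero with the remaining probability.

By Hoeffding's inequality, their average differs from $f$ by more than $\gamma/2$ in at most $2ne^{-N\gamma^2/8}$ coordinates in expectation. The indices $q$ of the selected terms have expected sum at most $N$. By Markov's inequality, some realization has at most $6ne^{-N\gamma^2/8}$ such coordinates and index sum at most $3N$.

We count the multisets of triples $(\text{sign},j,q)$ with at most $N$ elements and index sum at most $3N$. Put $x=N/(N+J)$, give each triple the weight $xe^{-q}$, and multiply weights within a multiset. Each multiset being counted has weight at least $x^Ne^{-3N}$. All finite multisets together have weight
$$\prod_{q\ge1}(1-xe^{-q})^{-2J}\le e^{3Jx}\le e^{3N}.$$
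Hence there are at most $e^{6N}(1+J/N)^N$ possible averages.

For $\mathcal E$, let $W$ be the set of $y\in\mathbb R^m$ such that at most $4ne^{-N\gamma^2/32}$ coordinates of $\Gamma^{1/2}y$ exceed $\gamma\sqrt N/4$ in absolute value. Since $\Gamma_{ii}\le1$, Markov's inequality shows that $W$ has standard Gaussian measure at least $1/2$. Since $W$ is symmetric, each translate $W+\sqrt Ny$ with $\|y\|_2\le1$ has measure at least $e^{-N/2}/2$.

A maximal family of such points $y_l$ with disjoint translates therefore has at most $2e^{N/2}$ members. For any $y$ in the unit ball, maximality gives $\sqrt N(y-y_l)\in W-W$ for some $l$. Thus $\Gamma^{1/2}y$ and $\Gamma^{1/2}y_l$ differ by more than $\gamma/2$ in at most $8ne^{-N\gamma^2/32}$ coordinates. Sums of the two kinds of approximants give the result. ∎

We now prove Lemma 1. By the minimax theorem,
$$V_\Gamma(\mathbf A)=\min_{\rho\in\mathcal W(\mathbf A)}\max_{f\in\mathcal F}f^T(\mathbf 1-\rho)=\max_{f\in\mathcal F}\Big\{\sum_if_i-8B\sum_iA_if_i^+\Big\}.\tag{4}$$

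Put $\gamma_l=2^l\sqrt{\Lambda/n}$. All sums over $l$ below run over $l\ge0$ with $\gamma_l<1$. Apply Lemma A.1 with $\gamma=\gamma_l/2$ and $N=N_l=\lceil128(l+1)/\gamma_l^2\rceil$, and call the resulting bound $H_l$. We have
$$N_l\le129(l+1)4^{-l}n/\Lambda,\qquad\log(e+J/N_l)\le2(l+1)\Lambda .$$
Therefore
$$H_l\le Cn\{(l+1)^24^{-l}+e^{-l}\},\qquad\sum_l\gamma_lH_l\le C\sqrt{n\Lambda}.\tag{5}$$

For each $i$, $Ee^{1/(2B)-A_i}\le\exp\{1/(2B)-(1-e^{-1})/B\}\le1$. So, for a fixed index set $I$ and $u\ge0$,
$$\Pr\Big(|I|>2B\sum_{i\in I}A_i+2Bu\Big)\le e^{-u}.$$
Apply this to $I=\{i:f_i'>3\gamma_l/2\}$ for every level $l$ and every approximant $f'$ at that level, with $u=H_l+l+1+t$. With probability at least $1-e^{-t}$, none of these events occurs. Assume this from now on.

Let $f\in\mathcal F$, and let $f'$ be its approximant at level $l$. Outside at most $H_l$ coordinates, $f_i>2\gamma_l$ implies $i\in I$, and $i\in I$ implies $f_i>\gamma_l$. Hence
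$$\#\{i:f_i>2\gamma_l\}\le2B\sum_iA_i1\{f_i>\gamma_l\}+5BH_l+2B(l+1+t).\tag{6}$$
Every real $x\le2$ satisfies
$$x\le2\gamma_0+\sum_l2\gamma_l1\{x>2\gamma_l\},\qquad\sum_l\gamma_l1\{x>\gamma_l\}\le2x^+ .$$
Multiplying (6) by $2\gamma_l$ and summing gives
$$\sum_if_i-8B\sum_iA_if_i^+\le2n\gamma_0+10B\sum_l\gamma_lH_l+4B\sum_l\gamma_l(l+1+t).$$
Here $\sum_l\gamma_l\le2$ and $l\le\log_2\sqrt n$. The lemma follows from (4) and (5). ∎

### 6.2 Proof of Lemma 2

Partition $\{0,1\}^m$ according to the coordinatewise integer part of $\sum_ia_ir_i$. There are at most $(2n+1)^p$ classes $\Omega$.

Under any logistic law in (ii), the probabilities of two points in the same class have ratio at most $\kappa=e^{pM}$. The conditional law on $\Omega$ is thus within a factor $\kappa$ of the uniform law, in both directions. Write $E_\Omega$ for the uniform average.

Put $z(a)=\rho(a)-\mathbf 1$. On each class, consider
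$$E_\Omega\big\{\|z(a)\|_{\mathcal K}^2+z(a)^T\Gamma z(a)\big\}$$
as a function of the rule $(\rho(a))_{a\in\Omega}\in\prod_{a\in\Omega}\mathcal W(a)$ and of $\Gamma\in\mathbb G$. It is continuous, convex in the rule and affine in $\Gamma$, and both domains are compact and convex. It therefore has a saddle point, minimizing over the rule and maximizing over $\Gamma$. Use that rule on $\Omega$, and call the matrix $\Gamma_\Omega$.

The minimization separates over $a$. With $V^*(a)=\max_{\Omega'}V_{\Gamma_{\Omega'}}(a)$, it follows that
$$\|z(a)\|_{\mathcal K}^2+\|z(a)\|^2_{\Gamma_\Omega}\le V^*(a)^2\qquad(a\in\Omega).\tag{7}$$
The matrices $\Gamma_\Omega$ are non-random. Lemma 1 and a union bound show that, for any means at least $1/B$,
$$\Pr\big[V^*(\mathbf A)>CB\{\sqrt{n\Lambda}+p\log(2n+1)+t\}\big]\le e^{-t}.$$
Thus $EV^*(\mathbf A)^2\le Cn\Lambda$. Together with (7), this proves (i).

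For (ii), note that $ff^T\in\mathbb G$ and that $\Gamma_\Omega$ is a maximizer. Hence
$$E\{(f^Tz)^2\mid\mathbf A\in\Omega\}\le\kappa E_\Omega(f^Tz)^2\le\kappa E_\Omega\|z\|^2_{\Gamma_\Omega}\le\kappa^2E\{V^*(\mathbf A)^2\mid\mathbf A\in\Omega\}.$$
The logistic means are at least $1/B$, so averaging over $\Omega$ proves (ii). ∎

### 6.3 Proof of Theorem 1(a)

If $\Lambda>n$ there is nothing to prove. Otherwise use Algorithm 1.

The rule in step b) can be chosen measurably. Indeed, conditions (i) and (ii) are closed conditions jointly in the rule and the finite array of inputs $v_i,r_k(X_{k,i}),s_{k,j}(X_{k,i})$. The admissible rules therefore form a non-empty compact-valued correspondence with closed graph, which has a Borel selection.

Let $P\in\mathcal M_j$, $\psi=\psi_j$ and $\eta_k=\eta_k^\psi$. Telescoping gives
$$\widetilde G\psi-\theta_P(\psi)=\{\mathbb P_n\eta_1-\theta_P(\psi)\}+\sum_{k=1}^K\mathbb P_n\{w_k(\eta_{k+1}-\eta_k)\}+\sum_{k=1}^K\mathbb P_n\{(w_k-w_{k-1})\eta_k\}.\tag{8}$$
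The first term has mean square at most $1/n$.

For the $k$th term of the first sum, condition on all subjects' data through $A_k$. The weights are then fixed and bounded by $(8B)^k$. The increments $\eta_{k+1}-\eta_k$ of the remaining subjects are independent, centered and bounded. This term has mean square at most $C/n$.

For the $k$th term of the second sum, condition on all data through $L_k$. The term equals
$$n^{-1}(8B)^{k-1}f^T(\rho-\mathbf 1),\qquad f_i=v_i\eta_k(X_{k,i})\in[-1,1].$$
The indicators of the subjects at risk are independent with means $h_k(X_{k,i})$. If $h_k\in\mathcal C_k$, apply Lemma 2(ii). Otherwise $\eta_k\in\mathcal R_{k,j}$, so $f\in C_0\mathcal K$ by (3), and Lemma 2(i) applies. In both cases the mean square is at most $C\Lambda/n$.

Since $e_1=1$, the same argument applies to the outcome $1$ under every $P$. Now use (2). ∎

### 6.4 Proof of Theorem 1(b)

Take $L_1=X\in\{1,\dots,m\}$ and $L_{K+1}=Y\in\{-1,1\}$, and let the other covariates be constant. Let $h_k=1/2$ for $k<K$. The data can then be simulated from $n$ copies of $(X,A,AY)$, where $P(A=1\mid X)=h_K(X)$. It suffices to treat possibly randomized fitted laws based on these copies.

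Our outcomes have the form $\xi(x)$ or $\xi(x)y$, with $\xi$ sign-valued, and each uses the single covariate $\xi(x)$. With the identity link, all their regression models are correct when $Y$ is a fair sign independent of $X$. For expit, replace each outcome $\psi$ by $1/2+\{\operatorname{expit}(1)-1/2\}\psi$. This multiplies all errors by an absolute constant, so we treat the identity link.

Put $\lambda=\min\{\tfrac12\log(J/n),n/4\}$. If $\lambda<10$, then $\varrho_{n,J}\le Cn^{-1/2}$. Le Cam's two-point argument for the outcome $y$, with $h_K=1/2$ and $EY=\pm(4n)^{-1/2}$, gives the result.

Assume now that $\lambda\ge10$. Let $m$ be a power of two with $n\lambda^3\le m<2n\lambda^3$, and put
$$t=\sqrt{\lambda/n}\in[\varrho_{n,J}/2,\,1/2],\qquad N=\lceil me^\lambda\rceil .$$
The list consists of the $m$ rows of a Hadamard matrix, viewed as functions of $x$, and of $\xi_j(x)$ and $\xi_j(x)y$ for sign vectors $\xi_1,\dots,\xi_N$ chosen below. Its length is at most $8n\lambda^3e^\lambda\le ne^{2\lambda}\le J$. Repeat outcomes to reach length $J$.

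*The laws.* Under $P_0$, the variables $X,A,Y$ are independent and uniform. The law $P_j^h$ changes only $P(A=1\mid X)$, to $\{1+t\xi_j(X)\}/2$. The law $P_j^g$ changes only the conditional mean of $Y$, to $t\xi_j(X)$. All outcome models hold under $P_j^h$, all drop-out models hold under $P_j^g$, and both hold under $P_0$.

For $\star\in\{h,g\}$, the likelihood ratio of the sample with respect to $P_0$ is $\ell^\star(\xi_j)$, where
$$\ell^\star(\xi)=\prod_{i=1}^n\{1+t\xi(X_i)b_i^\star\},\qquad b_i^h=2A_i-1,\quad b_i^g=A_iY_i .$$
Define vectors in $\mathbb R^m$ by
$$F^\star=\frac1N\sum_j\ell^\star(\xi_j)\,\xi_j,\qquad b^\star(x)=\sum_{i:X_i=x}b_i^\star,\qquad\Delta^\star=F^\star-tb^\star .$$

*Choice of the signs.* Draw all entries of the $\xi_j$ independently and uniformly. Let $\bar F^\star=E_\xi\{\ell^\star(\xi)\xi\}$. Since $E_0\ell^\star(\xi)^2\le e^\lambda$,
$$E_\xi E_0\|F^\star-\bar F^\star\|_2^2\le me^\lambda/N\le1 .$$

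Expand $\bar F^\star$ over subsets $I$ of the $n$ factors. The terms are orthogonal under $P_0$. The empty set contributes zero, and the singletons together contribute $tb^\star$. Let $S$ be the inner product of two independent uniform sign vectors. The term indexed by $I$ has expected squared norm at most $t^{2|I|}E(S^{|I|+1})/m^{|I|}$.

Odd moments of $S$ vanish, and $ES^{2q+2}\le(2q+1)!!\,m^{q+1}$. Thus
$$E_0\|\bar F^\star-tb^\star\|_2^2\le\sum_{q\ge1}\frac{\lambda^{2q+1}(2q+1)!!}{(2q+1)!\,m^q}=\lambda\big(e^{\lambda^2/(2m)}-1\big)\le1 .$$
The average $\bar\xi$ of all $Nm$ signs satisfies $E(m\bar\xi^{\,2})\le1$. We can therefore fix the signs so that
$$E_0\|\Delta^h\|_2^2+E_0\|\Delta^g\|_2^2+m\bar\xi^{\,2}\le5 .\tag{9}$$

*Consequences of small risk.* Let $R$ be the largest risk of $\widehat G$ over these laws and outcomes. Put
$$u(x)=\widehat G\{(x,1)\}+\widehat G\{(x,-1)\},\qquad u'(x)=\widehat G\{(x,1)\}-\widehat G\{(x,-1)\}.$$
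Parseval's identity for the Hadamard outcomes gives $E_0\|u-\mathbf 1/m\|_2^2\le R^2$. Hence
$$U\equiv(E_0\|u\|_2^2)^{1/2}\le R+m^{-1/2}.\tag{10}$$

Under $P_j^g$ the outcome $\xi_j(x)y$ has g-functional $t$. Under $P_j^h$ the outcome $\xi_j(x)$ has g-functional $m^{-1}\sum_x\xi_j(x)$. Averaging the biases over $j$ and using (9), we obtain
$$E_0\{2\langle u',F^g\rangle-\langle u,F^h\rangle\}\ge2t-3R-\sqrt{5/m}.\tag{11}$$

*Consequences of being a law.* We have $|u'|\le u$ and $\sum_xu(x)=1$. If $n_x$ is the number of observations at $x$, then $2|b^g(x)|-b^h(x)\le n_x$. So
$$2\langle u',b^g\rangle-\langle u,b^h\rangle\le\sum_xu(x)n_x\le1+\|u\|_2\Big\{\sum_xn_x(n_x-1)\Big\}^{1/2}.$$
The last sum has expectation at most $n^2/m$, and $tn/\sqrt m\le1$. By (9) and Cauchy–Schwarz, the left side of (11) is at most $t+(1+3\sqrt5)U\le t+8U$.

Combining this with (10) and (11) gives $t\le11R+11m^{-1/2}$. Since $m^{-1/2}\le t/\lambda^2\le t/100$, we conclude that $R\ge t/22$. ∎

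### 6.5 Proof of Lemma 3

Truncate $T$ to $[-1,1]$. This preserves monotonicity and does not increase the risk. Describe an outcome at $x$ by the pair $(a,b)=(\psi(x,1),\psi(x,-1))$. We define two priors on $(P,\psi)$, each with independent pairs across $x$. Densities are taken with respect to the uniform law on $\{-1,1\}^2$.

- Under prior H, the pair has density $1$, $P(A=1\mid x)=\{1-t(a+b)\}/2$, and $Y$ is a fair sign.
- Under prior G, the pair has density $1+t(a+b)$, $P(A=1\mid x)=1/2$, and $Y$ has conditional mean $-2t(a-b)$.

These laws have the forms (H) and (G). Using $(a+b)(a-b)=0$, we find that the prior means of the g-functional are
$$E_H\theta=0,\qquad E_G\theta=E_G\{(a+b)/2-t(a-b)^2\}=t-2t=-t .$$

The probability that two observations share a value of $X$ is at most $n^2/(2m)$. Off this event the data have the same marginal law under both priors, because the $A_i$ and the observed $Y_i$ are independent and fair. Given such data the pairs are independent across $x$, with the following densities.

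| Observation at $x$ | Prior H | Prior G |
|---|---|---|
| none | $1$ | $1+ta+tb$ |
| $A=0$ | $1+ta+tb$ | $1+ta+tb$ |
| $A=1,\ Y=y$ | $1-ta-tb$ | $1+t(1-2y)a+t(1+2y)b$ |

Under the density $1+\alpha a+\beta b$, the expectation of a non-decreasing function of $(a,b)$ is non-decreasing in $\alpha$ and in $\beta$. In every row, both coefficients under G are at least those under H.

Replace the conditional law of one pair at a time. Monotonicity of $T$ shows that its conditional expectation under H is at most that under G. Hence $E_HT\le E_GT+n^2/m$, and
$$E_G(T-\theta)-E_H(T-\theta)\ge t-n^2/m .$$
Under one of the two priors, the mean absolute error is at least half of this. ∎

### 6.6 Proof of Theorem 2

*Part (a).* If $\epsilon_k<\delta_k$, take $h_k^\dagger=1$ and $\eta_k^\dagger=\widehat\eta_k^\psi$. Otherwise take $h_k^\dagger=\widehat h_k$ and $\eta_k^\dagger=0$.

At occasions of the first kind, $w^\dagger_{k-1}-w_k^\dagger\ge0$. So $\psi\mapsto\mathbb P_nQ(h^\dagger,\eta^\dagger)$ is integration against a non-negative measure. Its variance is at most $C/n$, and the $k$th term of (1) is at most $C\min(\delta_k,\epsilon_k)$ in absolute value. Normalize and use (2).

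*Parts (b) and (c).* Fix $k\le K$. Let $L_1$ be uniform, and put $X=\lceil mL_1\rceil$ and $Y=L_{k+1}$. Let $h_k$ and $g_k$ depend on $X$ as in Lemma 3, and let all other drop-out probabilities and transitions equal their estimates. The data can be simulated from the experiment of Lemma 3. Letting $m\to\infty$ shows that the worst-case risk over these laws is at least $t/2$.

With $t=\min(\delta_k,\epsilon_k)/4$, all these laws lie in $\mathcal N$. Indeed, the regressions change by at most $4t\le\epsilon_j$ at occasions $j\le k$, and do not change later. This gives the lower bound $\frac18\max_k\min(\delta_k,\epsilon_k)$. The law $g_0$ is unrestricted, so a two-point argument for $\psi=1\{L_1\le1/2\}$ gives the lower bound $cn^{-1/2}$. This proves (b).

For (c), let $k<k'$ and $t=1/4$. The laws of form (H) lie in $\mathcal B_k$, and those of form (G) lie in $\mathcal B_{k'}$. ∎

### 6.7 Proof of Theorem 3

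*Upper bound.* Let $\widehat w_k=A_k/\prod_{j\le k}\widehat h_j$. For $k=1,\dots,K+1$, put
$$S_k\psi=\widehat w_{k-1}\widehat\eta_k^\psi(X_k),\qquad D_k\psi=S_k\psi-Q(\widehat h,\widehat\eta^\psi),$$
where $\widehat\eta^\psi_{K+1}=\psi$. Each $\mathbb P_nS_k$ is a non-negative measure. Each $D_k$ is linear in $\psi$. Jensen's inequality and the density bounds give
$$E_P(D_k\psi)^2\le C\|\psi\|_2^2,\tag{12}$$
where the norm is taken under the uniform law.

For $P\in\mathcal B$, identity (1) shows that $\beta_k(\psi)=E_PD_k\psi$ is the bias of $\mathbb P_nS_k\psi$. If $P\in\mathcal B_{k^*}$, then $\beta_{k^*}=0$.

Let $V_k=(l^{-\nu/d}D_k\varphi_l)_{l\le n^2}$ and $N_k=\|E_PV_k\|_2$. For $\psi\in\mathcal S_\nu$, apply Cauchy–Schwarz to the first $n^2$ coefficients and (12) to the rest. This gives
$$|\beta_k(\psi)|\le N_k+Cn^{-2\nu/d}.\tag{13}$$

Estimate $N_k^2$ without bias by
$$U_k=\frac1{n(n-1)}\sum_{i\ne i'}V_k(Z_i)^TV_k(Z_{i'}),$$
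and let $\widehat k$ minimize $U_k$. By (12), $E_PV_kV_k^T\preceq C\operatorname{diag}(l^{-2\nu/d})$. The variance formula for a U-statistic then gives
$$\operatorname{var}(U_k)\le C(\sigma^2N_k^2+\sigma^4),\qquad\sigma^2=\frac1n\Big(\sum_{l\le n^2}l^{-4\nu/d}\Big)^{1/2}\ge\frac1n .$$

If $\widehat k=k$, then $U_k\le N_k^2/2$ or $U_{k^*}\ge N_k^2/2$. When $N_k>\sigma$, Chebyshev's inequality gives $\Pr(\widehat k=k)\le C\sigma^2/N_k^2$. Therefore $EN_{\widehat k}^2\le C\sigma^2$. By (13),
$$E\{\mathbb P_nS_{\widehat k}\psi-\theta_P(\psi)\}^2\le2\sum_k\operatorname{var}(\mathbb P_nS_k\psi)+2E\beta_{\widehat k}(\psi)^2\le C(\sigma^2+n^{-4\nu/d}).$$
Finally, $\sigma^2\le C/n$ if $\nu>d/4$, and $\sigma^2\le Cn^{-4\nu/d}$ if $\nu<d/4$. Since $1\in\mathcal S_\nu$, we may normalize $\mathbb P_nS_{\widehat k}$ and use (2).

*Lower bound.* The term $n^{-1/2}$ follows from a two-point argument for the outcome $2^{-\nu/d}y$.

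For the other term, let $m$ be the smallest $d$th power of an integer that is at least $8n^2$. Divide $[0,1]^d$ into $m$ equal cubes. Let $\omega_1,\dots,\omega_m$ be rescaled copies of one smooth function with values in $[0,1]$, each supported inside its cube and equal to one on the concentric cube of half the side. For a sign-valued outcome $\psi$ of Lemma 3, put
$$\widetilde\psi(x,y)=\zeta\sum_{j=1}^m\omega_j(x)\psi(j,y),\qquad\zeta=c\,m^{-\nu/d}.$$
The sum has $L_2$ norm at most one, and Sobolev norm at most $Cm^{q/d}$ for a fixed integer order $q>\nu$. Hölder's inequality on its Fourier coefficients bounds its Sobolev norm of order $\nu$ by $Cm^{\nu/d}$. Hence $\widetilde\psi\in\mathcal S_\nu$ for small $c$. The map $\psi\mapsto\widetilde\psi$ preserves order.

Let $X_K$ be uniform on the union of the inner cubes. This is a product law, and its transition densities are at most $2^d$. Let $h_k=1/2$ for $k<K$, and let $h_K$ and $g_K$ depend on the index of the cube as in Lemma 3, with $t=1/4$. These laws lie in $\mathcal B_K\cup\mathcal B_{K+1}$.

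Lemma 3, applied to $\psi\mapsto T(\widetilde\psi)/\zeta$, gives a risk of at least $\zeta/16\ge cn^{-2\nu/d}$. ∎

### 6.8 Proof of Proposition 1

Let $q=2^K$, let $L_1$ be uniform, and divide $[0,1]$ into $m$ equal cells. Independently in each cell, choose a uniformly random half of the $q$ treatment sequences. Let $Y=1$ under these sequences and $Y=-1$ under the others. On that cell, let $\pi^+$ be a uniform draw from the chosen half and $\pi^-$ a uniform draw from the other half. Then $\theta(\pi^\pm)=\pm1$.

Suppose that no cell contains two observations, and condition on the data. In an empty cell, $\pi^+$ and $\pi^-$ have the same law. In an occupied cell, one of them equals the observed sequence with probability $2/q$ and the other never does. Each is uniform on the remaining sequences. Their laws are thus at total variation distance $2/q$.

Since $|\widehat\eta|\le1$ and $\widehat g_0$ is a probability law, it follows that
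$$E\{\widehat\theta(\pi^+)-\widehat\theta(\pi^-)\}\le4/q+n^2/m .$$
The two mean absolute errors therefore add to at least $2-4/q-n^2/m$. Letting $m\to\infty$ proves the proposition. ∎
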